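# Shapley Values: Sharp Sample Sizes for the Normal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mayer and Wüthrich measure the errors of paired-sampling KernelSHAP and PermutationSHAP by their normal limits. We determine the sample size from which these limits are accurate for each single Shapley value, uniformly over all value functions with $q$ players and interactions of order at most $d\ge3$. For KernelSHAP it is asymptotic to an explicit constant times $q^2\log q$. On a simple cubic game, the usual confidence interval has coverage tending to zero in a range of smaller sample sizes. For PermutationSHAP it is at most $\exp(2d+O(d^{1/3}))$ for every $q$, and an explicit game attains this bound for $q\ge d^2$. Both results rest on a dimension-free moment inequality for the Shapley distribution.

## 1 Introduction

Shapley [18] values are usually computed by sampling, and the sampling error is usually reported through a normal approximation. Mayer–Wüthrich [16] state the normal limits of the two standard paired-sampling estimators. In examples with four and ten players, they find the resulting standard errors accurate at small sample sizes. We ask how far the normal approximation extends to larger games.

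Identify the coalitions of $q$ players with vectors $Z\in\{0,1\}^q$, and write $|Z|$ for the coalition size. A value function $\nu$ with $\nu(\mathbf 0)=0$ is a multilinear polynomial in $Z$, and its degree is its *interaction order*. Let $\mathcal V_{q,d}$ be the set of value functions of order at most $d$. Both paired estimators are exact for $d\le2$, see [16]. We therefore assume $q\ge d\ge3$, and we set
$$m=2\lfloor (d-1)/2\rfloor\in\{d-2,d-1\}.$$

The *Shapley distribution* $\mu$ on a cube $\{0,1\}^N$ draws $u$ uniformly from $[0,1]$, and then draws independent Bernoulli$(u)$ components; see Owen [17]. Equivalently, $|Z|$ is uniform on $\{0,\ldots,N\}$ and $Z$ is uniform given its size. The marginal contribution $\partial_j\nu$ of player $j$ is a function of the other $q-1$ components, and the Shapley value is $\phi_j=\mathbb E_\mu[\partial_j\nu]$.

**PermutationSHAP.** The predecessors of player $j$ in a uniform permutation have law $\mu$. Reversing the permutation replaces them by their complement. Hence the paired estimate of $\phi_j$ is the mean of $n$ independent copies of
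$$X=\tfrac12\big(\partial_j\nu(Z)+\partial_j\nu(\mathbf 1-Z)\big),\qquad Z\sim\mu. \tag{1.1}$$
All $q$ estimates together cost at most $2qn$ evaluations of $\nu$.

**KernelSHAP.** The kernel distribution $p$ of Lundberg–Lee [13] draws a size $s\in\{1,\ldots,q-1\}$ with probability proportional to $1/(s(q-s))$, and then a uniform coalition of that size. The paired estimate of Covert–Lee [6] draws $n$ independent coalitions from $p$ and adds their complements. It fits a linear form to $\nu$ on these coalitions by least squares, with coefficients constrained to sum to $\nu(\mathbf 1)$. This costs $2n+1$ evaluations.

For either method, let $\tau_j^2$ be the variance of the normal limit of $\sqrt n(\widehat\phi_j-\phi_j)$ as $n\to\infty$. Define
$$D(q,d,n)=\sup_{\nu\in\mathcal V_{q,d}}\ \max_{j:\,\tau_j>0}\ \sup_{x\in\mathbb R}\left|\mathbb P\Big(\frac{\sqrt n(\widehat\phi_j-\phi_j)}{\tau_j}\le x\Big)-\Phi(x)\right|.$$
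Let $\widehat D$ be the same quantity with $\tau_j$ replaced in the denominator by its plug-in estimate $\widehat\tau_j$. An undefined statistic is set to zero. Let $n_\varepsilon(q,d)$ be the smallest integer such that $D(q,d,n)\le\varepsilon$ for all $n\ge n_\varepsilon(q,d)$. The superscripts K and P indicate the method.

**Contributions.** (1) We prove that polynomials under the Shapley distribution satisfy the moment inequality of Bonami [3] for exponents between 2 and 4, up to a factor linear in the degree. (2) For fixed $d$ and $q\to\infty$, we find $n^{\rm K}_\varepsilon(q,d)$ including its leading constant. It has order $q^2\log q$. (3) We show that $\log n^{\rm P}_\varepsilon(q,d)=2d+O_\varepsilon(d^{1/3})$ for $\varepsilon<1/2$ and $q\ge d^2$, where the upper bound holds for all $q$. (4) We show that estimating the variance changes neither the constant in (2) nor the critical exponent 2 in (3).

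We add some remarks on earlier work. Normal intervals for permutation sampling go back to Castro et al. [4]. The finite-sample bounds of Maleki et al. [14] need a known range or variance. Liu et al. [12] justify first-order formulas for the mean squared error at budgets $q\,\mathrm{polylog}(q)$, for bounded games with non-degenerate first-order error. For KernelSHAP they study the whole Shapley vector, whereas we need accuracy in each component on the scale of its own standard error.

The bias behind (2) is known in misspecified linear regression; see Mammen [15] and Chang et al. [5]. We use the second-order expansion of [5]. The bounds there depend on moment and eigenvalue constants that are not uniform over our class, so we estimate the terms directly and then solve the extremal problem for the bias. We know of no earlier matching upper and lower bounds on $n_\varepsilon$ for either method.

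**Organization.** Section 2 states the moment inequality. Sections 3 and 4 treat KernelSHAP and PermutationSHAP, and Section 5 concludes. The proofs are in the appendix.

## 2 Moments under the Shapley distribution

Write $\|\cdot\|_r$ for the norm of $L^r(\mu)$. In this section, $m$ may be any non-negative integer. Set
$$M=m+2\log_3(m+1).$$

**Proposition 2.1.** *For every $N$, every polynomial $f$ of degree at most $m$ on $\{0,1\}^N$ and every $r\in[2,4]$,*
$$\|f\|_r\le (r-1)^{M/2}\,\|f\|_2 .$$
*In particular, $\|f\|_4\le(m+1)\,3^{m/2}\|f\|_2$.*

Bonami's inequality is the same statement for the uniform distribution, with $m$ in place of $M$. One cannot simply average its Bernoulli$(u)$ version over $u$, because that constant explodes at $u=0$ and $u=1$. The proof shows that a polynomial of low degree has too little weight on high interaction levels near these endpoints for the explosion to matter.

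## 3 Sampling KernelSHAP

### 3.1 A shifted normal limit

Let $H_k=\sum_{i\le k}1/i$ and $H=H_{q-1}$. For $Z\sim p$, define
$$t=|Z|/q,\qquad v=t(1-t),\qquad x=Z-t\mathbf 1,\qquad y=\sqrt{2H}\,x,\qquad h=\|y\|^2=2Hqv.$$
The size $|Z|=qt$ has probability $1/(2Hqv)$, so $\mathbb E_p[h]=q-1$. All vectors and matrices below live on the subspace $\mathbf 1^\perp$. By symmetry, $\mathbb E_p[yy^\top]$ is the identity $I$ of this subspace.

The residual of the paired regression is
$$e(Z)=\tfrac12\big(\nu(Z)+\nu(\mathbf 1)-\nu(\mathbf 1-Z)\big)-Z^\top\phi .$$
The score equations of [16, Section 2.3] say that $\mathbb E_p[ye]=0$. Under the constraint, the paired objective at $\phi+\delta$, $\delta\in\mathbf 1^\perp$, equals $2\sum_i(e_i-x_i^\top\delta)^2$ plus a constant, where $i$ indexes the sample. Therefore
$$\widehat\phi-\phi=\sqrt{2H}\,\widehat J^{-1}\bar\xi,\qquad \widehat J=\frac1n\sum_{i=1}^n y_iy_i^\top,\qquad \bar\xi=\frac1n\sum_{i=1}^n y_ie_i. \tag{3.1}$$
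For player $j$ we write $x_j=Z_j-t$. The asymptotic variance and its plug-in estimate are
$$\tau_j^2=4H^2\,\mathbb E_p[x_j^2e^2],\qquad \widehat\tau_j^2=\frac{2H}{n}\sum_{i=1}^n(\widehat J^{-1}y_i)_j^2\,\widehat e_i^{\,2},$$
with fitted residuals $\widehat e_i=e_i-y_i^\top\widehat J^{-1}\bar\xi$. Finally, define
$$\beta_j(\nu)=\frac{\mathbb E_p[x_j\,e\,h]}{\sqrt{\mathbb E_p[x_j^2e^2]}}.$$

**Proposition 3.1.** *Fix $d$. Let $q\to\infty$ and $n\ge q^{3/2}\log^2q$. Along any sequence of games $\nu\in\mathcal V_{q,d}$ and players $j$ with $\tau_j>0$,*
$$\frac{\sqrt n(\widehat\phi_j-\phi_j)}{\tau_j}+\frac{\beta_j(\nu)}{\sqrt n}\ \Longrightarrow\ \mathcal N(0,1),\qquad \frac{\widehat\tau_j}{\tau_j}\to1\ \text{ in probability.}$$

### 3.2 The necessary sample size

The largest possible shift has a closed form. Set $K=\binom{m+3}{2}$ and
$$\kappa_d=\frac13-\frac{2}{K^2}-\frac{(1-2/K)^2}{2(H_{m+2}-1)}.$$

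**Proposition 3.2.** *For fixed $d$ and $q\to\infty$, the supremum of $\beta_j(\nu)^2$ over $\nu\in\mathcal V_{q,d}$ with $\tau_j>0$ is $(\kappa_d+o(1))\,q^2\log q$.*

In particular, $\kappa_d$ is non-decreasing. We have $\kappa_3=\kappa_4=7/390$, and $\kappa_d\to1/3$ as $d\to\infty$.

**Theorem 3.3.** *Fix $d\ge3$. As $q\to\infty$, uniformly in $n\ge q^{3/2}\log^2q$,*
$$D^{\rm K}(q,d,n)=2\,\Phi\left(\frac12\sqrt{\frac{\kappa_d\,q^2\log q}{n}}\right)-1+o(1),$$
*and the same holds for $\widehat D^{\rm K}$. Consequently, for every $\varepsilon\in(0,1)$,*
$$n^{\rm K}_\varepsilon(q,d)\sim\frac{\kappa_d}{4\,\Phi^{-1}\big(\frac{1+\varepsilon}2\big)^2}\;q^2\log q .$$

**Example 3.4 (a cubic game).** Let $\nu(Z)=Z_1(|Z|/q)^2$. The appendix shows that
$$\beta_1(\nu)\sim-q\sqrt{(\log q)/90}.$$
Consider the nominal 95% interval $\widehat\phi_1\pm1.96\,\widehat\tau_1/\sqrt n$. By Proposition 3.1, its coverage tends to zero if $q^{3/2}\log^2q\le n=o(q^2\log q)$. For $n\sim q^2(\log q)/90$, its coverage tends to $\Phi(0.96)-\Phi(-2.96)\approx83\%$. The estimated standard error is consistent in both cases, so the failure is due to the centre of the interval. ∎

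**Remark 3.5.** For $d\in\{3,4\}$ and $\varepsilon=0.05$, Theorem 3.3 asks for about $1.14\,q^2\log q$ pairs. On these games, $q^2+q+2$ evaluations give the *exact* Shapley values; see Hu–Wang [9] and Uribarri–Matakos [21]. For large $q$, the normal approximation of KernelSHAP thus becomes uniformly valid only beyond the cost of exact computation. ∎

## 4 Sampling PermutationSHAP

### 4.1 A bound free of the number of players

**Proposition 4.1.** *There is an absolute constant $C$ such that, for all $q,d,n$,*
$$\max\big\{D^{\rm P}(q,d,n),\ \widehat D^{\rm P}(q,d,n)\big\}\le C\exp\left(-\frac{\log n-2M}{2M^{1/3}}\right).$$
*Moreover, $D^{\rm P}(q,d,n)\le 2^{3M/2-1}/\sqrt n$.*

For $d\le4$ we have $M=4$, so $D^{\rm P}\le32/\sqrt n$ for any number of players. This covers the game of Example 3.4.

### 4.2 The necessary sample size

The next game places almost all of its variance on an event of probability about $e^{-2d}$. Its building blocks are Krawtchouk polynomials. Their near-extremality for moment ratios on the uniform cube is studied by Kirshner–Samorodnitsky [11].

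**Example 4.2 (hidden variance).** Let $d$ be large, $q\ge d^2$ and $N=\lfloor(q-1)/2\rfloor$. Put $Y_i=Z_{2i-1}-Z_{2i}$ for $i\le N$. Let $Q_k$ be the $k$-th elementary symmetric polynomial in $Y_1,\ldots,Y_N$, and $f_k=Q_k/\|Q_k\|_2$. With $L=\lceil m^{1/3}\rceil$, define
$$a_k=\sin^2\Big(\frac{\pi(m-k)}{2L}\Big)\quad\text{for } m-2L\le k\le m,$$
and $a_k=0$ otherwise. We select
$$\nu(Z)=Z_q\,f(Z),\qquad f=\sum_{k\text{ even}}a_kf_k .$$
Then $\nu\in\mathcal V_{q,d}$. Since $f$ is invariant under complementation, the variable (1.1) of player $q$ is $X=f(Z)$. ∎

**Theorem 4.3.** *For every $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ such that the following hold for all $d\ge3$.*

*(a) If $\log n\ge2d+C_\varepsilon d^{1/3}$, then $D^{\rm P}(q,d,n)\le\varepsilon$ and $\widehat D^{\rm P}(q,d,n)\le\varepsilon$ for all $q$.*

*(b) If $\log n\le2d-C_\varepsilon d^{1/3}$, then $D^{\rm P}(q,d,n)\ge\frac12-\varepsilon$ for all $q\ge d^2$.*

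*In particular, $\log n^{\rm P}_\varepsilon(q,d)=2d+O_\varepsilon(d^{1/3})$, uniformly in $q\ge d^2$.*

Part (b) concerns normalization by the true variance, as in the limit theorem of [16]. A sample that misses the rare event also has a small empirical variance, so one might hope that the plug-in version has a smaller critical exponent. The next result excludes this.

**Proposition 4.4.** *For every $\gamma\in(0,2)$,*
$$\liminf_{d\to\infty}\ \liminf_{q\to\infty}\ \widehat D^{\rm P}\big(q,d,\lceil e^{\gamma d}\rceil\big)>0 .$$

The proof uses the stable limits of sums of random exponentials, a phenomenon studied by Ben Arous et al. [1].

## 5 Conclusions

The two normal limits of [16] take effect at very different budgets. At a fixed interaction order $d\ge3$ and a fixed tolerance, paired PermutationSHAP has valid error bars after $O(q)$ evaluations, while paired KernelSHAP needs $\Theta(q^2\log q)$. The difficulty for PermutationSHAP is the interaction order, and its exponential rate is exactly $e^{2d}$.

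These statements concern the validity of the error bars for single Shapley values. They do not say which method has the smaller error. They also assume independent sampling as in [16], and do not cover KernelSHAP implementations that enumerate the smallest and largest coalitions. We leave open whether the window $d^{1/3}$ in Theorem 4.3 is the narrowest possible.

## A Proofs

Besides classical identities for special functions, we use four published results.

**(F1)** Let $X_i$ be i.i.d. with mean 0 and variance 1, and let $0<\delta\le1$. The Kolmogorov distance from $\sqrt n\bar X$ to $\mathcal N(0,1)$ is at most $C_0\mathbb E|X_1|^{2+\delta}n^{-\delta/2}$, with $C_0$ absolute [10]. For $\delta=1$ one may take $C_0=1/2$ [19]. With a larger absolute constant, the bound also holds for Student's statistic $\sum_iX_i/(\sum_i(X_i-\bar X)^2)^{1/2}$. Indeed, [2] bounds its distance by a constant times $\mathbb E\min\{X_1^2,|X_1|^3/\sqrt n\}$.

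**(F2)** Let $\mathbb E_u$ refer to independent Bernoulli$(u)$ components, $0<u<1$. Let $w_k(u)$ be the squared norm of the degree-$k$ part of $f$ in the orthogonal expansion under $\mathbb E_u$. Put $c=1-2u$ and $\Lambda=\operatorname{artanh}(c)/c$, with $\Lambda=1$ at $c=0$. For $r\ge2$,
$$(\mathbb E_u|f|^r)^{2/r}\le\sum_k(r-1)^{k\Lambda}w_k(u).$$
This is Gross's hypercontractivity theorem applied to the tensorized two-point inequality $\operatorname{Ent}(g^2)\le2\Lambda\operatorname{Var}(g)$; see [7].

**(F3)** Let $A_i$ be i.i.d. centred symmetric matrices of dimension at most $q$, with $\|A_i\|\le B$ and $\|\mathbb EA_i^2\|\le B$. The matrix Bernstein inequality [20] gives $\mathbb P(\|n^{-1}\sum_iA_i\|\ge z)\le2q\exp(-nz^2/(3B))$ for $0<z\le1$.

**(F4)** Student's statistic of a fixed centred distribution converges to $\mathcal N(0,1)$ only if that distribution is in the domain of attraction of the normal law [8].

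### Proof of Proposition 2.1

Assume $\|f\|_2=1$. Expanding the multilinear polynomial $f$ around $u\mathbf 1$ gives
$$w_k(u)=\sum_{|T|=k}g_T^2,\qquad g_T=(u(1-u))^{k/2}\,\partial_Tf(u\mathbf 1),\qquad \sum_k\int_0^1w_k(u)\,du=1.$$

*Step 1: an elementary inequality.* Let $b=\frac12\log3$. We claim that
$$(1-c^2)\sinh^2(b\Lambda)\le\sinh^2b=\tfrac13. \tag{A.1}$$
By symmetry, take $c=\tanh s$ with $s\ge0$, so that $\Lambda=s\coth s$. It suffices to show that $\sinh(b\Lambda)/\cosh s$ is non-increasing, that is, $b\coth(b\Lambda)\,\Lambda'(s)/\tanh s\le1$. Since $\Lambda\ge1+c^2/3$,
$$\frac{\Lambda'(s)}{\tanh s}=1-\frac{\Lambda-1}{\sinh^2s}\le\frac{2+c^2}{3}\le1 .$$
If $\Lambda\ge6/5$, then $b\coth(b\Lambda)\le b\coth(6b/5)<0.96$. Otherwise $c^2\le3/5$, and the product is at most $\frac{13}{15}\,b\coth b=\frac{13}{15}\log3<0.96$. This proves (A.1).

*Step 2: a pointwise bound.* We claim that, for every $u\in(0,1)$,
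$$\sum_k3^{k\Lambda}w_k(u)\le(m+1)^2\,3^m=3^M. \tag{A.2}$$
For $|T|=k$, the function $g_T$ is $(1-c^2)^{k/2}$ times a polynomial in $c$ of degree at most $m-k$. It is therefore a combination of the normalized associated Legendre functions
$$\bar P_\ell^k(c)=\Big((2\ell+1)\frac{(\ell-k)!}{(\ell+k)!}\Big)^{1/2}P_\ell^k(c),\qquad k\le\ell\le m.$$
These are orthonormal under $du$. The Cauchy–Schwarz inequality, summed over $T$, gives
$$w_k(u)\le\sum_{\ell=k}^m\bar P_\ell^k(c)^2\int_0^1w_k\le\sum_{\ell=k}^m\bar P_\ell^k(c)^2 .$$
The addition theorem for the Legendre polynomial $P_\ell$ reads
$$\bar P_\ell^0(c)^2+2\sum_{k=1}^\ell\bar P_\ell^k(c)^2\cos k\omega=(2\ell+1)\,P_\ell\big(c^2+(1-c^2)\cos\omega\big).$$
Both sides are entire in $\omega$. Taking $\omega=2\mathrm ib\Lambda$ yields
$$\sum_{k=0}^\ell3^{k\Lambda}\bar P_\ell^k(c)^2\le(2\ell+1)P_\ell(z),\qquad z=1+2(1-c^2)\sinh^2(b\Lambda).$$
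By (A.1), $1\le z\le5/3$. Laplace's integral for $P_\ell$ gives $P_\ell(z)\le(z+\sqrt{z^2-1})^\ell\le3^\ell$. Summing over $\ell\le m$ proves (A.2).

*Step 3: interpolation.* Write $r-1=3^\theta$ with $\theta\in[0,1]$. By (F2), Hölder's inequality and (A.2),
$$(\mathbb E_u|f|^r)^{2/r}\le\Big(\sum_k3^{k\Lambda}w_k\Big)^\theta\Big(\sum_kw_k\Big)^{1-\theta}\le(r-1)^M(\mathbb E_uf^2)^{1-\theta}.$$
Raise this to the power $r/2$ and integrate over $u$. Since $3^\theta\le1+2\theta$, we have $r(1-\theta)/2\le1$. Jensen's inequality then gives $\mathbb E_\mu|f|^r\le(r-1)^{Mr/2}$. □

### Proof of Proposition 3.1

Constants $C$ depend only on $d$. Let $a$ be the unit vector in $\mathbf 1^\perp$ with $a^\top\delta=\sqrt{q/(q-1)}\,\delta_j$ for all $\delta\in\mathbf 1^\perp$. Then
$$(a^\top y)^2\le\min\{4H,h\},\qquad h\le Hq/2.$$
Put $\psi=(a^\top y)e$, and scale $\nu$ so that $\mathbb E_p\psi^2=1$. Then $\mathbb E_p\psi=0$ and $\beta_j=\mathbb E_p[\psi h]$. By (3.1), the standardized error is $T=\sqrt n\,a^\top\widehat J^{-1}\bar\xi$.

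*Step 1: moments.* The residual $e$ has degree at most $d$ and vanishes at $\mathbf 0$ and $\mathbf 1$. Every function $G$ vanishing at these two points satisfies $\mathbb E_p[hG]=(q+1)\mathbb E_\mu[G]$. Since $|x_j|\ge v$,
$$1\ge2H\,\mathbb E_p[v^2e^2]\ge\mathbb E_\mu[ve^2].$$
We have $\mu(0<v<\eta)\le4\eta$. By Cauchy–Schwarz and Proposition 2.1, a small enough $\eta=\eta(d)$ gives
$$\mathbb E_\mu[e^2\,1_{\{v<\eta\}}]\le2\sqrt\eta\,\|e\|_4^2\le\tfrac12\|e\|_2^2.$$
Hence $\|e\|_2^2\le2/\eta$ and $\|e\|_4\le C$. It follows that
$$\mathbb E_p[he^2]\le Cq,\qquad \mathbb E_p[he^4]\le Cq,\qquad \mathbb E_p\psi^4\le4H\,\mathbb E_p[he^4]\le CHq. \tag{A.3}$$
Let $\Delta=\widehat J-I$, $U=(yy^\top-I)a$ and $\xi=ye$. The vectors $U$ and $\xi$ are centred, with $\mathbb E\|U\|^2\le Hq$ and $\mathbb E\|\xi\|^2\le Cq$. Together with (F3) for $B=Hq$, this gives
$$\|\Delta a\|^2=O_P\Big(\frac{Hq}n\Big),\qquad\|\bar\xi\|^2=O_P\Big(\frac qn\Big),\qquad\|\Delta\|^2=O_P\Big(\frac{Hq\log q}n\Big). \tag{A.4}$$
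In particular, $\|\widehat J\|\le2$ and $\|\widehat J^{-1}\|\le2$ with probability tending to one.

*Step 2: expansion.* The identity $\widehat J^{-1}=I-\Delta+\Delta\widehat J^{-1}\Delta$ gives
$$T=\frac1{\sqrt n}\sum_i\psi_i-\frac1{n^{3/2}}\sum_i\psi_i(h_i-1)-\frac1{n^{3/2}}\sum_{i\ne k}U_i^\top\xi_k+\sqrt n\,(\Delta a)^\top\widehat J^{-1}\Delta\bar\xi .$$

- The first term converges to $\mathcal N(0,1)$ by (F1), because $\mathbb E|\psi|^3\le\sqrt{CHq}=o(\sqrt n)$.
- The second term has mean $-\beta_j/\sqrt n$ and variance at most $(Hq/n)^2\to0$.
- The third term is centred, with variance at most $(2/n)\,\mathbb E(U_1^\top\xi_2)^2$. For fixed $z\in\mathbf 1^\perp$ we have $\mathbb E(U^\top z)^2\le\mathbb E[(a^\top y)^2(y^\top z)^2]\le4H\|z\|^2$. The variance is thus at most $CHq/n\to0$.
- The fourth term is $O_P((q\log q)^{3/2}/n)=o_P(1)$ by (A.4).

This proves the first claim.

*Step 3: the variance estimate.* Let $\widehat a=\widehat J^{-1}a$. By (A.4), $\|\widehat a-a\|^2=O_P(Hq/n)$. The ratio $\widehat\tau_j^2/\tau_j^2$ is the sample mean of the squares of
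$$(\widehat a^\top y_i)\widehat e_i=\psi_i+\big((\widehat a-a)^\top y_i\big)e_i-(\widehat a^\top y_i)\big(y_i^\top\widehat J^{-1}\bar\xi\big).$$
The mean square of the first summand tends to 1 in probability by (A.3). By Cauchy–Schwarz, that of the second is at most
$$\|\widehat a-a\|^2\,\|\widehat J\|^{1/2}\Big(\frac1n\sum_ih_ie_i^4\Big)^{1/2}=O_P(Hq^{3/2}/n)=o_P(1).$$
That of the third is at most
$$\big(8H+Hq\|\widehat a-a\|^2\big)\,\bar\xi^\top\widehat J^{-1}\bar\xi=O_P(Hq/n+H^2q^3/n^2)=o_P(1).$$
The triangle inequality completes the proof. □

### Proof of Proposition 3.2

*Step 1: reduction to one variable.* The residuals of games in $\mathcal V_{q,d}$ are exactly the polynomials $e$ of degree at most $d$ with
$$e(\mathbf 1-Z)=-e(Z),\qquad e(\mathbf 0)=0,\qquad\mathbb E_p[xe]=0. \tag{A.5}$$
Indeed, every residual has these properties, and every such polynomial is its own residual. The first property leaves only odd monomials in the variables $2Z_i-1$, so the degree is at most $m+1$.

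Average $e$ over all permutations of the players other than $j$. This preserves (A.5) and the numerator of $\beta_j$, and it does not increase the denominator. We may thus assume
$$e=A(t)+x_j\,g(t),\qquad\deg A\le m+1,\quad\deg g\le m.$$
Put $c=1-2t$ and $B=A+cg$. Given $t$, the component $Z_j$ is Bernoulli$(t)$. Hence
$$\mathbb E[x_je\mid t]=vg,\qquad\mathbb E[x_j^2e^2\mid t]=v(B^2+vg^2).$$
Write $\langle G\rangle_q=q^{-1}\sum_{s=1}^{q-1}G(s/q)$. We obtain
$$\beta_j=q\sqrt{2H}\;\frac{\langle vg\rangle_q}{\langle B^2+vg^2\rangle_q^{1/2}}. \tag{A.6}$$
For $q>m+2$, the conditions (A.5) say exactly that $B$ is odd in $c$, that $g$ is even in $c$, that $B=g$ at $c=1$, and that $\langle g\rangle_q=0$. For the last condition, note that symmetry and $x\in\mathbf 1^\perp$ reduce $\mathbb E_p[xe]=0$ to its $j$-th component.

*Step 2: the limit problem.* Consider the finite-dimensional space of pairs $(B,g)$ with these parities and with degrees at most $m+1$ and $m$. Give it the squared norm $\int_0^1(B^2+vg^2)\,dt$, and define the functionals
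$$\mathcal L_0=\int_0^1vg\,dt,\qquad\mathcal L_1=\int_0^1g\,dt,\qquad\mathcal L_2=(g-B)\big|_{c=1}.$$
The Riemann sums converge uniformly on the unit ball, and $\mathcal L_1,\mathcal L_2$ are linearly independent. Thus $\sup\beta_j^2/(2Hq^2)$ converges to the squared norm of $\mathcal L_0$ on $\{\mathcal L_1=\mathcal L_2=0\}$. This equals the squared distance from $\mathcal L_0$ to the span of $\mathcal L_1,\mathcal L_2$.

An orthonormal basis consists of the pairs
$$\big(\sqrt{2\ell+1}\,P_\ell(c),\,0\big),\qquad\Big(0,\,2\sqrt{\tfrac{2\ell+1}{\ell(\ell+1)}}\,P_\ell'(c)\Big),\qquad\ell=1,3,\ldots,m+1.$$
For odd $\ell$ we have $\int_0^1P_\ell'(c)\,dt=1$, $P_\ell(1)=1$ and $P_\ell'(1)=\ell(\ell+1)/2$. Summing over these $\ell$ gives
$$\|\mathcal L_1\|^2=4\sum_\ell\Big(\frac1\ell+\frac1{\ell+1}\Big)=4H_{m+2},\qquad\langle\mathcal L_1,\mathcal L_2\rangle=2\sum_\ell(2\ell+1)=2K,$$
$$\|\mathcal L_2\|^2=\sum_\ell\big(\ell^3+(\ell+1)^3\big)=K^2.$$
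The functional $\mathcal L_0$ is represented by the pair $(0,1)$. Hence $\|\mathcal L_0\|^2=1/6$ and $\langle\mathcal L_0,\mathcal L_1\rangle=\langle\mathcal L_0,\mathcal L_2\rangle=1$. The squared distance is therefore
$$\frac16-\frac{K^2-4K+4H_{m+2}}{4K^2(H_{m+2}-1)}=\frac{\kappa_d}2 .$$
Since $H\sim\log q$, the claim follows. □

### Proof of Theorem 3.3 and Example 3.4

The Kolmogorov distance between $\mathcal N(b,1)$ and $\mathcal N(0,1)$ is $2\Phi(|b|/2)-1$. Take any sequence as in Proposition 3.1, and pass to a subsequence on which $b=-\beta_j/\sqrt n$ converges in $[-\infty,\infty]$. If the limit is finite, Slutsky's lemma shows that both the standardized and the plug-in statistic have distance $2\Phi(|b|/2)-1+o(1)$ from $\mathcal N(0,1)$. If it is infinite, both distances tend to 1, so the same formula holds.

The sequence was arbitrary, so the formula is uniform in $\nu$, $j$ and $n$. Proposition 3.2 now gives the first claim of the theorem. The limiting profile is strictly decreasing in $n$, and solving for $n$ gives the second claim.

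In Example 3.4 we have $\nu=t^3+x_1t^2$. By symmetry and efficiency, $Z^\top\phi=t+\theta_qx_1$ for a constant $\theta_q$. Hence
$$A=(c-c^3)/8,\qquad g=(1+c^2)/4-\theta_q.$$
The condition $\langle g\rangle_q=0$ gives $\theta_q\to1/3$. In the limit, $g=(3c^2-1)/12$ and $B=(3c^3+c)/24$, so that
$$\int_0^1vg\,dt=-\frac1{180},\qquad\int_0^1(B^2+vg^2)\,dt=\frac1{180}.$$
Formula (A.6) gives $\beta_1\sim-q\sqrt{H/90}$. □

### Proof of Proposition 4.1

The variable $X$ in (1.1) has degree at most $d-1$ and is invariant under complementation. It contains only even monomials in the variables $2Z_i-1$, so its degree is at most $m$. Its mean is $\phi_j$ and its variance is $\tau_j^2$. Proposition 2.1 gives, for $0<\delta\le1$,
$$\mathbb E\Big|\frac{X-\phi_j}{\tau_j}\Big|^{2+\delta}\le\exp\big(M(1+\delta/2)\log(1+\delta)\big)\le\exp\big(M\delta+M\delta^3/12\big).$$
For the last step, note that $(1+\delta/2)\log(1+\delta)$ has value 0 and slope 1 at zero, and second derivative $\delta/(2(1+\delta)^2)\le\delta/2$. Applying (F1) with $\delta=M^{-1/3}$ proves the first bound. For $\delta=1$ the third moment is at most $2^{3M/2}$, which proves the second. □

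### Proof of Theorem 4.3

Part (a) follows from Proposition 4.1, since $M=d+O(\log d)$. For (b) we may assume that $d$ is large, because enlarging $C_\varepsilon$ makes the claim empty for bounded $d$. We use Example 4.2, where $N\ge m^2/2$. Constants $C$ are absolute.

*Step 1: a recurrence.* Let $S=\sum_iY_i$ and $R=\sum_iY_i^2$. Given the set of non-zero $Y_i$, these variables are independent uniform signs. Hence
$$\mathbb E[Q_kQ_l\mid R]=\binom Rk1_{\{k=l\}},\qquad SQ_k=(k+1)Q_{k+1}+(R-k+1)Q_{k-1}.$$
In particular, the $f_k$ are orthonormal and $\phi_q=\mathbb Ef=0$. Moreover,
$$s_k:=\mathbb EQ_k^2=\binom Nk\int_0^1(2u(1-u))^kdu=\binom Nk\frac{2^k\,k!^2}{(2k+1)!}.$$
Put
$$\rho_k=\frac{(k+1)s_{k+1}}{s_k}=\frac{(k+1)(N-k)}{2k+3}.$$
The identity $(R-k)\binom Rk=(k+1)\binom R{k+1}$ gives
$$\mathbb E[(R-k)f_k^2]=\rho_k,\qquad\mathbb E[(R-k)(R-k-1)f_k^2]=\rho_k\rho_{k+1}.$$
With $b_k=\sqrt{(k+1)\rho_k}$, the recurrence becomes
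$$Sf_k=b_kf_{k+1}+b_{k-1}f_{k-1}+\zeta_k,\qquad\zeta_k=\sqrt{k/\rho_{k-1}}\,(R-k+1-\rho_{k-1})f_{k-1}.$$
Conditioning on $R$ shows that the $\zeta_k$ are mutually orthogonal. The two moment identities give
$$\|\zeta_k\|_2^2=k(1+\rho_k-\rho_{k-1})\le k+N/(4k).$$

*Step 2: localization.* Let $b=\sqrt{mN/2}$. For $m-2L-1\le k\le m$ we have $b_k=b(1+O(L/m))$ and $\|\zeta_k\|_2\le Cb/m$. The second differences of $(a_k)$ are at most $5/L^2$ in absolute value. For $F=\sum_ka_kf_k$, with the sum over all $k$,
$$(S-2b)F=\sum_k(b_{k-1}a_{k-1}+b_ka_{k+1}-2ba_k)f_k+\sum_ka_k\zeta_k.$$
Each sum has at most $2L+1$ non-zero terms. Each coefficient in the first is $O(b(L/m+L^{-2}))=O(bm^{-2/3})$. Therefore
$$\|(S-2b)F\|_2^2\le CLb^2m^{-4/3}.$$
Fix $\Gamma>0$, take $d$ so large that $\Gamma<m^{2/3}$, and define
$$\mathcal A=\big\{|S|\ge2b(1-\Gamma m^{-2/3})\big\}.$$
Outside $\mathcal A$ we have $|S-2b|\ge2b\Gamma m^{-2/3}$, so $\|F1_{\mathcal A^c}\|_2^2\le CL/\Gamma^2$. Both $\mu$ and $\mathcal A$ are invariant under complementation, and $f(Z)=\frac12(F(Z)+F(\mathbf 1-Z))$. Since $\|f\|_2^2=\sum_{k\text{ even}}a_k^2\ge L/C$, we get
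$$\|f1_{\mathcal A^c}\|_2^2\le C\Gamma^{-2}\|f\|_2^2. \tag{A.7}$$
For every $u$ we have $\mathbb E_ue^{\lambda Y_i}\le\cosh^2(\lambda/2)\le e^{\lambda^2/4}$. Chernoff's bound gives $\mathbb P(|S|\ge z)\le2e^{-z^2/N}$, and thus
$$\mathbb P(\mathcal A)\le2\exp(-2m+2\Gamma m^{1/3}). \tag{A.8}$$

*Step 3: the sample misses the variance.* Rescale so that $\|f\|_2=1$, and let $\eta=\varepsilon/2$. Choose $\Gamma$ so that the right side of (A.7) is at most $\eta^3$. By (A.8), a large enough $C_\varepsilon$ ensures $n\mathbb P(\mathcal A)\le\eta^2$ for all $n$ in (b).

With probability at least $1-\eta^2$, no draw falls in $\mathcal A$. The standardized error $T$ then equals the normalized sum of $n$ copies of $f1_{\mathcal A^c}$. This sum has variance at most $\eta^3$. Since $\mathbb Ef=0$, its mean has absolute value
$$\sqrt n\,|\mathbb E[f1_{\mathcal A}]|\le\sqrt{n\mathbb P(\mathcal A)}\le\eta.$$
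Chebyshev's inequality gives $\mathbb P(|T|\le2\eta)\ge1-2\eta$. The standard normal law gives this interval probability at most $2\eta$. The Kolmogorov distance is therefore at least $\frac12-2\eta=\frac12-\varepsilon$.

For the last claim of the theorem, combine (a) with (b) at a tolerance smaller than $\frac12-\varepsilon$. □

### Proof of Proposition 4.4

*Step 1: the limit in $q$.* Keep $S$ and $N$ from the previous proof. As $q\to\infty$, the variable $S/\sqrt{N/2}$ converges in law to $G=\sqrt{4u(1-u)}\,G_0$, where $G_0$ is standard normal and independent of $u$. All moments converge, by the Chernoff bound above. Substituting $4u(1-u)=\sin^2\theta$ and using Craig's formula for the normal tail, the density of $|G|$ at $z>0$ is
$$\chi(z)=\sqrt{2/\pi}\int_0^{\pi/2}e^{-z^2/(2\sin^2\theta)}d\theta=\sqrt{2\pi}\,(1-\Phi(z))\asymp\frac{e^{-z^2/2}}{1+z}.$$

Let $P$ be a non-constant even polynomial of degree at most $m$. The game $Z_qP(S/\sqrt{N/2})$ lies in $\mathcal V_{q,d}$. For fixed $n\ge2$, the plug-in statistic of player $q$ converges in law to Student's statistic of $n$ copies of $P(G)-\mathbb EP(G)$, because $P(G)$ has a continuous law. The Kolmogorov distance to $\Phi$ is lower semicontinuous under weak convergence. It thus suffices to choose $P=P_d$ so that this Student statistic, with $n=\lceil e^{\gamma d}\rceil$, has a limit other than $\mathcal N(0,1)$ as $d\to\infty$.

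*Step 2: an exponential.* Define $z_n>0$ by $n\chi(z_n)=z_n$, so that $z_n^2\sim2\log n\sim2\gamma d$. Fix $\alpha\in(1,2)$, and put
$$\lambda=z_n/\alpha,\qquad W=e^{\lambda(|G|-z_n)}.$$
On its support, $n$ times the density of $z_n(|G|-z_n)$ at $z$ equals $\chi(z_n+z/z_n)/\chi(z_n)$. By Mills' ratio this converges to $e^{-z}$, and it is at most
$$C(1+|z|/z_n)\,e^{-z-z^2/(2z_n^2)}\le C'e^{-z}.$$
Hence $n$ times the density of $W$ converges to $\alpha w^{-\alpha-1}$ and is dominated by a multiple of it. For real $s,s'$, dominated convergence gives
$$n\,\mathbb E\big[e^{\mathrm isW+\mathrm is'W^2}-1-\mathrm isW\big]\to\Psi(s,s'):=\int_0^\infty\big(e^{\mathrm isw+\mathrm is'w^2}-1-\mathrm isw\big)\alpha w^{-\alpha-1}dw.$$
Also $n(\mathbb EW)^2\le4ne^{\lambda^2-2\lambda z_n}\to0$, because $\frac12+\alpha^{-2}-2\alpha^{-1}<0$.

It follows that $(\sum_i(W_i-\mathbb EW),\sum_iW_i^2)$ converges to the law with characteristic function $e^{\Psi}$, and that $n\bar W^2\to0$ in probability. The second component of the limit is positive $\alpha/2$-stable. Student's statistic of the centred $W_i$ therefore has a limit law.

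The same computation, with the same $\Psi$, applies when $W$ is $n^{-1/\alpha}$ times a Pareto variable of index $\alpha$. That distribution is not in the normal domain of attraction. By (F4), the common limit law is not $\mathcal N(0,1)$.

*Step 3: truncation.* Let $P$ be the part of degree at most $m$ of the Hermite series
$$2e^{-\lambda z_n}\cosh(\lambda z)=2e^{\lambda^2/2-\lambda z_n}\sum_{k\text{ even}}\frac{\lambda^k}{k!}\mathrm{He}_k(z).$$
At $z=G$, the left side differs from $W$ by at most $e^{-\lambda z_n}$. The density of $G$ is at most a constant times the standard normal density. Orthogonality of the Hermite polynomials gives
$$n\,\mathbb E(W-P(G))^2\le Cne^{-2\lambda z_n}+Cne^{2\lambda^2-2\lambda z_n}\,\mathbb P\big(\mathrm{Poisson}(\lambda^2)>m\big).$$
The first term tends to zero. Put $\omega=2\gamma/\alpha^2$, so that $\lambda^2\sim\omega d$. If $\omega<1$, Chernoff's bound shows that the second term is at most
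$$\exp\Big(d\big[\gamma(1-2/\alpha)^2-(\omega-1-\log\omega)\big]+o(d)\Big).$$
As $\alpha\uparrow2$ we have $\omega\to\gamma/2<1$, and the bracket becomes negative. Fix such an $\alpha$. Then $n\,\mathbb E(W-P(G))^2\to0$. Replacing $W_i$ by $P(G_i)$ thus changes the numerator and the denominator of Student's statistic by $o_P(1)$, and the non-normal limit is preserved. □
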